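# The Sample Mean as a Reference Direction: A Sharp Threshold for Improving on Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Reference-guided (James–Stein) estimators improve on the sample principal component (PC) subspace when an informative reference direction is supplied from outside. We show that the sample supplies one itself: its own mean. In the high-dimension, low-sample size spiked model, using the sample mean as a reference strictly reduces every principal angle with probability tending to one, provided that the population mean has norm $o(p)$. No relation between the mean and the covariance is assumed. We find the limiting angles and show that no rotation-equivariant estimator has smaller ones. We then determine when such an improvement is possible at all. Consider $n$ Gaussian observations with spikes of size $\ell\gg\sqrt{p/n}$ and a mean of norm at most $M$, both in noise units. Some estimator is closer to the true subspace than PCA, with probability tending uniformly to one, if and only if $1+M=o(\min\{\ell,p/n\})$. The mean-guided estimator has no tuning parameter and succeeds whenever any estimator does.

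## 1 Introduction

In the high-dimension, low-sample size (HDLSS) regime, the dimension $p$ grows while the sample size $n$ is held fixed (Hall et al., 2005). If $m$ eigenvalues of the covariance matrix grow like $p$, the sample PC subspace stays at positive angles from the true one (Jung et al., 2012). Yoon and Jung (2024) asked whether these angles can be reduced. Their Adaptive Reference-Guided (ARG) estimator does so, given deterministic reference directions that are aligned with the true subspace.

We ask whether the sample can serve as its own reference. The natural candidate is the sample mean $\bar X$, which PCA discards on centering. It may seem useless unless the population mean $\mu$ happens to be aligned with the PC subspace. However, its *error* $\bar X-\mu$ has the same PC subspace as the data. The question is whether this information survives the addition of an unknown and possibly much larger vector $\mu$.

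We call the ARG estimator with $\bar X$ among its references the *mean-guided (MG) estimator*. For fixed $n$, and without normality, Theorem 5 shows that it reduces all $m$ principal angles with probability tending to one whenever $\|\mu\|=o(p)$. The comparison holds against PCA, and also against ARG with external references. A mean with bounded coordinates has norm $O(\sqrt p)$, and in that case the gain does not vanish in the limit.

Our main result, Theorem 6, lets the sample size, the spike size $\ell$ and the bound $M$ on the mean all vary with $p$. For Gaussian data with $\ell\gg\sqrt{p/n}$, the MG estimator beats PCA with probability tending to one if

$$\frac{1+M}{\min\{\ell,\;p/n\}}\to0,$$

and otherwise no estimator does so uniformly. This criterion is Pitman's (1937) closeness, which is also the form of comparison used by Yoon and Jung. The converse rests on reflecting the true subspace through the sample PC subspace.

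Shrinkage of eigenvectors toward references was developed by Shkolnik (2022), Goldberg and Kercheval (2023), Gurdogan and Shkolnik (2024) and Shkolnik et al. (2025). Gurdogan and Kercheval (2022) also take a reference from an earlier block of data. Seong et al. (2026) treat deterministic references when $p$ is proportional to $n$, and their estimator is asymptotically equivalent to ARG in the HDLSS regime. Yoon and Jung use a full-year mean return as a reference in their data example. Their theory, however, concerns deterministic references, and its argument for strictly reducing all angles needs at least $m$ of them.

The closest use of the sample mean is the risk-premium PCA of Lettau and Pelger (2020), which adds a tuned multiple of $\bar X\bar X^\top$ to the sample covariance matrix. It is built on the pricing restriction that $\mu$ lies in the factor space, which we do not assume. Cadima and Jolliffe (2009) and Kim and You (2023) compare centered and uncentered PCA algebraically. The idea that a sample mean is informative about dispersion, even when its expectation is unknown, goes back to Stein (1964).

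## 2 Asymptotics of principal components and the sample mean

Let $X=[X_1,\dots,X_n]$ have independent columns from an absolutely continuous distribution on $\mathbb R^p$. Its mean is $\mu$ and its covariance is $\Sigma=\sum_i\lambda_iu_iu_i^\top$, with $\lambda_1\ge\dots\ge\lambda_p$. The number of spikes $m$ is fixed and known, and $n\ge m+2$. Put $U=[u_1,\dots,u_m]$, $\mathcal U=\operatorname{span}(U)$ and $P=UU^\top$. For a vector or matrix $x$, write $x_\perp=(I-P)x$.

We denote the projection onto a subspace $\mathcal T$ by $P_{\mathcal T}$, the operator norm by $\|\cdot\|$, and the $k$th largest eigenvalue by $\phi_k(\cdot)$. We write $a\asymp_Pb$ if both $a/b$ and $b/a$ are $O_P(1)$. For $\dim\mathcal T\ge m$, define

$$G(\mathcal T)=U^\top(I-P_{\mathcal T})U,\qquad L(\mathcal T)=\operatorname{tr}G(\mathcal T)=m-\operatorname{tr}(P_{\mathcal T}P).$$

The eigenvalues of $G(\mathcal T)$ are the squared sines of the principal angles $\theta_1(\mathcal T)\le\dots\le\theta_m(\mathcal T)$ between $\mathcal T$ and $\mathcal U$.

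Let $H$ be an $n\times(n-1)$ matrix with orthonormal columns orthogonal to $1_n$. The data are equivalent to the pair

$$Z=XH,\qquad Y=\sqrt n\,\bar X.$$

Put $\mathcal Z=\operatorname{span}(Z)$ and $y=U^\top Y$. The matrix $ZZ^\top$ is $n$ times the sample covariance matrix. Denote its ordered eigenvalues by $\hat\lambda_i$ and its leading $m$ eigenvectors by $\hat U$. The sample PC subspace is $\hat{\mathcal U}=\operatorname{span}(\hat U)$, with projection $\hat P$. For $p\ge n$, set

$$\tilde\lambda=\frac{\sum_{i=m+1}^{n-1}\hat\lambda_i}{n-m-1},\qquad \hat\Lambda=\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_m),\qquad K=\hat\Lambda(\hat\Lambda-\tilde\lambda I)^{-1},\qquad B=U^\top\hat U.$$

Subtracting $\tilde\lambda$ is the noise reduction of Yata and Aoshima (2012). The following deterministic lemma describes its effect in all the regimes in which we use it.

**Lemma 1.** *Let $F=U^\top Z$, $E=Z_\perp$ and $f=\phi_m(FF^\top)>0$. Suppose that $t>0$ and $\eta:=\|E^\top E-tI\|\le\min(t,f)/4$. Then:*

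*(i) $\|I-BKB^\top\|\le4\eta/f$, $\ \|K\|\le1+3t/f$, and $\|B\|^2\le2\|F\|^2/t$.*

*(ii) The eigenvalues of $G(\hat{\mathcal U})$ lie between $t/\{2(t+\|F\|^2)\}$ and $2t/(t+f)$.*

*(iii) $\|(P_{\mathcal Z}-\hat P)U\|^2\le3\eta/t$, and $\|P_{\mathcal Z}x_\perp\|\le2\|E^\top x\|/\sqrt t$ for every $x$.*

*Proof of Lemma 1.* Since $Z^\top Z=F^\top F+E^\top E$, Weyl's inequality places $\hat\lambda_i$ within $\eta$ of $t+\phi_i(F^\top F)$. Hence

$$|\tilde\lambda-t|\le\eta,\qquad \hat\lambda_{n-1}\ge3t/4,\qquad \hat\lambda_m-\tilde\lambda\ge f/2.$$

Let $J$ hold the leading $m$ eigenvectors of $Z^\top Z$, so that $\hat U=ZJ\hat\Lambda^{-1/2}$ and $B=FJ\hat\Lambda^{-1/2}$. The bounds on $K$ and $B$ follow. With $\Lambda_0=\hat\Lambda-\tilde\lambda I$ and $C=BK^{1/2}=FJ\Lambda_0^{-1/2}$,

$$C^\top C=I-\Lambda_0^{-1/2}J^\top(E^\top E-\tilde\lambda I)J\Lambda_0^{-1/2}.$$

The subtracted term has norm at most $4\eta/f$. As $C$ is square, $CC^\top=BKB^\top$ has the same eigenvalues as $C^\top C$. This proves (i).

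Likewise, $G(\hat{\mathcal U})=I-BB^\top$ has the eigenvalues of $I-B^\top B=\hat\Lambda^{-1/2}J^\top E^\top EJ\hat\Lambda^{-1/2}$. They lie between $(t-\eta)/\hat\lambda_1$ and $(t+\eta)/\hat\lambda_m$, which gives (ii).

Let $J'$ hold the remaining eigenvectors of $Z^\top Z$. Then $\|FJ'\|^2=\|J'^\top(Z^\top Z-E^\top E)J'\|\le2\eta$, so $\|(P_{\mathcal Z}-\hat P)U\|^2\le2\eta/\hat\lambda_{n-1}$. Finally, $\|P_{\mathcal Z}x_\perp\|^2\le\|Z^\top x_\perp\|^2/\hat\lambda_{n-1}$ and $Z^\top x_\perp=E^\top x$. ∎

Our HDLSS results use three assumptions.

**Assumption 1.** The sample size $n$ is fixed, $\lambda_i/p\to\sigma_i^2>0$ for $i\le m$, and $\lambda_{m+1}$ is bounded.

**Assumption 2.** Let $z_{ij}=\lambda_i^{-1/2}u_i^\top(X_j-\mu)$. The law of $(z_{1j},\dots,z_{mj})$ is absolutely continuous and does not depend on $p$. The matrix $\mathcal E=(X-\mu1_n^\top)_\perp$ satisfies $\mathcal E^\top\mathcal E/p\xrightarrow{P}\tau^2I_n$ for some $\tau^2>0$.

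The last condition is the law of large numbers for which $\rho$-mixing is usually imposed. The noise may be anisotropic and need not be independent of the leading scores.

**Assumption 3.** The external references span a deterministic subspace $\mathcal V$ of fixed dimension $r\ge0$, with orthonormal basis $V$. Moreover, $U^\top P_{\mathcal V}U\to A$ with $\|A\|<1$.

The case of no prior information is $r=0$ and $A=0$. The condition $\|A\|<1$ says that the references do not already reveal a direction of $\mathcal U$ exactly.

Let $W$ be the $n\times m$ matrix with entries $W_{ji}=\sigma_iz_{ij}$. Put $\Omega=W^\top HH^\top W$, which is almost surely positive definite, and $\bar w=W^\top1_n/n$. For large $p$, the mean decomposes uniquely as

$$\mu=\sqrt p\,Ub+\mu_1+\mu_0,\qquad \mu_1\in\mathcal V,\quad\mu_0\perp\mathcal U+\mathcal V.$$

Define

$$\kappa^2=\|\mu_0\|^2/p,\qquad h=b+\bar w,\qquad \nu=\kappa^2+\tau^2/n.$$

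Neither $b$ nor $\kappa$ is assumed to be bounded.

**Lemma 2.** *Suppose that Assumptions 1–3 hold and $\mu_1=0$. As $p\to\infty$:*

*(i) Both $G(\hat{\mathcal U})$ and $G(\mathcal Z)$ equal $(I+\Omega/\tau^2)^{-1}+o_P(1)$. Also $BKB^\top=I+o_P(1)$, and $\|K\|$ and $\hat\lambda_1/\tilde\lambda$ are $O_P(1)$.*

*(ii) $\|P_{\mathcal Z}V_\perp\|=o_P(1)$.*

*(iii) $y=\sqrt{np}\,\{h+o_P(1)\}$, $\ \|Y_\perp\|^2=np\nu\{1+o_P(1)\}$, and*

$$\delta:=\|P_{\mathcal Z+\mathcal V}Y_\perp\|=O_P(\kappa)+o_P(\sqrt p).$$

*Proof of Lemma 2.* Apply Lemma 1 with $t=\tau^2p$. Here $E=\mathcal EH$, $\eta=o_P(p)$ and $FF^\top/p=\Omega+o_P(1)$. Part (i) follows from that lemma and

$$G(\mathcal Z)=I-F(Z^\top Z)^{-1}F^\top=(I+FF^\top/t)^{-1}+o_P(1).$$

For deterministic $x$,

$$\mathbb E\|\mathcal E^\top x\|^2\le n\lambda_{m+1}\|x\|^2.\tag{1}$$

Together with Lemma 1(iii), this gives (ii).

The expression for $y$ is immediate. Since $Y_\perp=\sqrt n\mu_0+\mathcal E1_n/\sqrt n$ and $H^\top1_n=0$, Assumption 2 and (1) give

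$$\|Y_\perp\|^2=np\nu+O_P(\sqrt p\,\kappa)+o_P(p),\qquad E^\top Y=O_P(\sqrt p\,\kappa)+o_P(p),\qquad V^\top Y_\perp=O_P(1).$$

By (ii), $\|P_{\mathcal Z}V\|\le\|A\|^{1/2}+o_P(1)$, so the smallest angle between $\mathcal Z$ and $\mathcal V$ is bounded away from zero. Therefore $\delta=O_P(\|P_{\mathcal Z}Y_\perp\|+\|V^\top Y_\perp\|)$, and Lemma 1(iii) completes the proof. ∎

## 3 The mean-guided estimator

### 3.1 The negatively ridged sample mean

Yoon and Jung (2024) map a reference $v$ to the negatively ridged discriminant vector $Dv$, where

$$D=-\tilde\lambda(\hat U\hat\Lambda\hat U^\top-\tilde\lambda I)^{-1}=I-\hat UK\hat U^\top.$$

Write $\ominus$ for the orthogonal complement within a subspace. With $\mathcal S_0=\hat{\mathcal U}+\mathcal V$, their estimator is $\hat{\mathcal U}^{ARG}=\mathcal S_0\ominus D\mathcal V$. It equals $\hat{\mathcal U}$ when $r=0$. We append the sample mean to the references and define

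$$\mathcal S=\mathcal S_0+\operatorname{span}(Y),\qquad \hat{\mathcal U}^{MG}=\mathcal S\ominus D\{\mathcal V+\operatorname{span}(Y)\}.$$

For $p\ge n+r$, this subspace is almost surely well defined and $m$-dimensional. Otherwise we set $\hat{\mathcal U}^{MG}=\hat{\mathcal U}$.

Passing from ARG to MG adds one direction and removes another. These directions are

$$\tilde Y=(I-P_{\mathcal S_0})Y,\qquad d=(I-P_{D\mathcal V})DY.$$

With $g=U^\top\tilde Y/\|\tilde Y\|$ and $e=U^\top d/\|d\|$, we obtain the exact identity

$$G(\hat{\mathcal U}^{MG})=G(\hat{\mathcal U}^{ARG})-gg^\top+ee^\top.\tag{2}$$

Since $d-Y\in\mathcal S_0$, we have $\|d\|\ge\|\tilde Y\|$, and therefore

$$\frac{\|e\|}{\|g\|}\le\frac{\|U^\top d\|}{\|U^\top\tilde Y\|}.\tag{3}$$

The normalizing lengths cancel in (3). This lets us treat means so large that $\bar X/\|\bar X\|$ is asymptotically orthogonal to $\mathcal U$. To control the numerator we use

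$$U^\top Dx=(I-BKB^\top)U^\top x-BK\hat U^\top x_\perp,\tag{4}$$

which follows from the definition of $D$.

### 3.2 The fixed sample size case

We need two technical lemmas, both proved in the Supporting Information. The first describes the effect of enlarging a subspace. The second quantifies strict interlacing.

**Lemma 3.** *Let $G(\mathcal T)=\Gamma^{-1}+o_P(1)$, where $\Gamma\succeq I$ and $\Gamma=O_P(1)$. Let $R$ have a fixed number of orthonormal columns, with $\|P_{\mathcal T}R_\perp\|=o_P(1)$ and $U^\top R=C+o_P(1)$, where $\|C\|<1$. All of these may be random and depend on $p$. Then $\{R^\top(I-P_{\mathcal T})R\}^{-1}=O_P(1)$ and*

$$G(\mathcal T+\operatorname{span}R)=\{\Gamma+C(I-C^\top C)^{-1}C^\top\}^{-1}+o_P(1).$$

**Lemma 4.** *Let $G$ be a symmetric $m\times m$ matrix whose consecutive eigenvalues differ by at least $\Delta\in(0,1]$. Suppose that $0<\|g\|\le1$ and $|v^\top g|\ge\alpha\|g\|>0$ for every unit eigenvector $v$ of $G$. Then, for every $k$,*

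$$\phi_k(G-gg^\top)\le\phi_k(G)-\alpha^2\Delta\|g\|^2/3.$$

Call an $m$-dimensional subspace estimator $\hat{\mathcal T}$ *equivariant* if $\hat{\mathcal T}(OX)=O\hat{\mathcal T}(X)$ for every orthogonal $O$ that fixes $\mathcal V$ pointwise. Centered, uncentered and risk-premium PCA are equivariant, as are the James–Stein estimators with target $\mathcal V$.

**Theorem 5.** *Suppose that Assumptions 1–3 hold, and let $\Gamma=(I-A)^{-1}+\Omega/\tau^2$. As $p\to\infty$:*

*(i) For every sequence of means,*

$$G(\hat{\mathcal U}^{ARG})=\Gamma^{-1}+o_P(1),\qquad G(\hat{\mathcal U}^{MG})=\Big(\Gamma+\frac{hh^\top}{\nu}\Big)^{-1}+o_P(1).$$

*(ii) If $\|\mu_0\|=o(p)$, and in particular if $\|\mu\|=o(p)$, then*

$$\mathbb P\big\{\theta_k(\hat{\mathcal U}^{MG})<\theta_k(\hat{\mathcal U}^{ARG})\text{ for all }k=1,\dots,m\big\}\to1.$$

*If $\|\mu_0\|=O(\sqrt p)$, all $m$ differences are bounded away from zero in probability.*

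*(iii) For every sequence of means, every equivariant $\hat{\mathcal T}$ and every $k$, we have $\theta_k(\hat{\mathcal T})\ge\theta_k(\hat{\mathcal U}^{MG})-o_P(1)$.*

The first limit in (i) is included for comparison. It is Theorem 5 of Yoon and Jung (2024) when $m=r=1$, and Seong et al. (2026, Section 3.4) give its counterpart for proportional asymptotics.

*Proof of Theorem 5.* Let $\mathcal X=\mathcal Z+\mathcal V+\operatorname{span}(Y)$. Subtracting $\mu_1$ from every observation changes none of $\hat{\mathcal U}^{ARG}$, $\hat{\mathcal U}^{MG}$ and $\mathcal X$. In studying these subspaces we may therefore take $\mu_1=0$.

(i) By Lemma 2(i) and (ii), Lemma 3 applies to $\mathcal T=\hat{\mathcal U}$ and to $\mathcal T=\mathcal Z$, with $R=V$ and $C=U^\top V$. Since $C(I-C^\top C)^{-1}C^\top\to(I-A)^{-1}-I$, both $G(\mathcal S_0)$ and $G(\mathcal Z+\mathcal V)$ equal $\Gamma^{-1}+o_P(1)$.

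Lemma 2(iii) gives $\delta=o_P(\|Y\|)$ for every sequence of means. Apply Lemma 3 again to these two subspaces, now with $R=Y/\|Y\|$ and $C=h/(\|h\|^2+\nu)^{1/2}$. This yields

$$G(\mathcal S)=(\Gamma+hh^\top/\nu)^{-1}+o_P(1)=G(\mathcal X)+o_P(1),\qquad \|Y\|/\|\tilde Y\|=O_P(1).\tag{5}$$

It remains to show that the removed directions are nearly orthogonal to $\mathcal U$. By (4) and Lemma 2, $\|U^\top DV\|=o_P(1)$. Also $\|D\|=O_P(1)$ and $\|D^{-1}\|\le\hat\lambda_1/\tilde\lambda=O_P(1)$. Hence $\|P_{D\mathcal V}U\|=o_P(1)$, which proves the first limit.

The symmetric matrix $D$ preserves $\mathcal S_0$, which contains $D\mathcal V$. Thus $P_{D\mathcal V}DY=P_{D\mathcal V}DP_{\mathcal S_0}Y$, where $\|P_{\mathcal S_0}Y\|\le\|y\|+\delta$. Using (4) once more, and the definition of $\tilde Y$, we find

$$\|U^\top d\|\le o_P(1)\|y\|+O_P(1)\delta,\qquad \|U^\top\tilde Y-G(\mathcal S_0)y\|\le\delta.\tag{6}$$

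By (5) and (6), $e=o_P(1)$. The second limit follows from $G(\hat{\mathcal U}^{MG})=G(\mathcal S)+U^\top P_{D\mathcal V}U+ee^\top$.

(ii) It suffices to work along subsequences on which $(b,1)/(1+\|b\|^2)^{1/2}$ converges, say to the unit vector $(\beta,\beta_0)$. Put $h_0=\beta+\beta_0\bar w$ and $\varrho=\{np(1+\|b\|^2)\}^{1/2}$. The hypothesis is $\kappa=o(\sqrt p)$, so $\delta=o_P(\varrho)$. By (6),

$$U^\top\tilde Y/\varrho=\Gamma^{-1}h_0+o_P(1),\qquad U^\top d/\varrho=o_P(1).\tag{7}$$

Consider $\det[h_0,\Gamma h_0,\dots,\Gamma^{m-1}h_0]$, which is a polynomial in the entries of $W$. By the Vandermonde formula, it is nonzero exactly when $\Gamma$ has simple eigenvalues and no eigenvector orthogonal to $h_0$. The polynomial is not identically zero. Indeed, $\bar w$ and $H^\top W$ can be chosen separately, so we can fix $h_0\ne0$ and let $\Gamma$ range over an open set of symmetric matrices. By Assumption 2, it is almost surely nonzero.

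It follows from (3) and (7) that $\|e\|=o_P(\|g\|)$. By (i), (7) and the continuous mapping theorem, Lemma 4 applies to $G(\hat{\mathcal U}^{ARG})$ and $g$, with random $\alpha$ and $\Delta$ that are bounded away from zero in probability. Identity (2) and Weyl's inequality give, for all $k$,

$$\phi_k\{G(\hat{\mathcal U}^{ARG})\}-\phi_k\{G(\hat{\mathcal U}^{MG})\}\ge\|g\|^2\{\alpha^2\Delta/3-o_P(1)\}.$$

The right side is positive with probability tending to one. If $\kappa$ is bounded, then $\|\tilde Y\|\le\|Y\|=O_P(\varrho)$, so (7) also bounds $\|g\|$ away from zero.

(iii) An equivariant $\hat{\mathcal T}$ is preserved by all orthogonal maps that fix $\mathcal X$ pointwise. If it contained a vector outside $\mathcal X$, it would contain all of $\mathcal X^\perp$, which is impossible for $p>n+r+m$. Hence $G(\hat{\mathcal T})\succeq G(\mathcal X)$, and the claim follows from (i) and (5). ∎

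The result is easiest to read for one spike and no external reference:

$$\theta_1(\hat{\mathcal U}^{MG})=\operatorname{arccot}\sqrt{\frac{\Omega}{\tau^2}+\frac{(b+\bar w)^2}{\kappa^2+\tau^2/n}}+o_P(1).\tag{8}$$

PCA has only the first term under the root. When $\mu=0$, the second term restores exactly the degree of freedom lost by centering. It is positive even when $\mu\perp\mathcal U$, and no deterministic $b$ can cancel the random $\bar w$.

### 3.3 The general sample size case

We now take $r=0$ and allow $n\ge m+2$, $\ell>0$ and $M\ge0$ to depend on $p$. Fix $C_0\ge1$. Let $\Theta_p$ be the family of distributions $N_p(\mu,\Sigma)$ with

$$\Sigma=\tau^2\Big(I+\sum_{i=1}^m\ell_iu_iu_i^\top\Big),\qquad \ell\le\ell_i\le C_0\ell,\qquad\|\mu\|\le\tau M,$$

where $\tau>0$ and the orthonormal vectors $u_i$ are arbitrary. Write $\gamma=p/n$. Spikes of order $\sqrt\gamma$ are critical for PCA (Paul, 2007), and we work above that scale.

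**Theorem 6.** *Suppose that $p\to\infty$ and $\ell/\sqrt\gamma\to\infty$. The following are equivalent.*

*(i) $(1+M)/\min(\ell,\gamma)\to0$.*

*(ii) $\inf_{\Theta_p}\mathbb P\{L(\hat{\mathcal U}^{MG})<L(\hat{\mathcal U})\}\to1$.*

*(iii) Some sequence of $m$-dimensional subspace estimators $\hat{\mathcal T}$ satisfies $\inf_{\Theta_p}\mathbb P\{L(\hat{\mathcal T})<L(\hat{\mathcal U})\}\to1$.*

*The estimators in (iii) need not be equivariant and may depend on $\ell$ and $M$.*

*Proof of Theorem 6.* Clearly (ii) implies (iii). For the other implications we may take $\tau=1$. Put $\omega=\ell/\gamma$, $G=G(\hat{\mathcal U})$ and $\theta_k=\theta_k(\hat{\mathcal U})$. The columns of $Z$ are independent $N(0,\Sigma)$ vectors, independent of $Y\sim N(\sqrt n\mu,\Sigma)$.

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). With probability at least $1-2e^{-x^2/2}$, all singular values of a standard Gaussian $j\times k$ matrix with $j\ge k$ lie within $\sqrt k+x$ of $\sqrt j$.

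In the notation of Lemma 1, $F$ has a fixed number of independent Gaussian rows, so $f\asymp_P\|F\|^2\asymp_Pn(1+\ell)$. If $\gamma\to\infty$, then $\ell\to\infty$, and the bound gives $\eta=O_P(\sqrt{np})$ for $t=p-m$. Thus $\eta/f=O_P(\sqrt\gamma/\ell)$ and $\eta/t=O_P(\gamma^{-1/2})$. Lemma 1 shows that, whenever $\gamma\to\infty$,

$$\begin{gathered}\|I-BKB^\top\|=O_P(\sqrt\gamma/\ell),\qquad\|K\|=O_P(1+1/\omega),\qquad\|B\|^2=O_P(\omega),\\ \phi_k(G)\asymp_P\frac1{1+\omega},\qquad\|(P_{\mathcal Z}-\hat P)U\|^2=O_P(\gamma^{-1/2}).\end{gathered}\tag{9}$$

**(i) implies (ii).** Take any sequence of distributions in $\Theta_p$. Condition (i) forces $\gamma\to\infty$, so (9) holds. With $\xi=\hat U^\top Y_\perp$,

$$U^\top\tilde Y=Gy-B\xi,\qquad U^\top d=(I-BKB^\top)y-BK\xi.$$

Rotations of $\mathcal U^\perp$ preserve the law of $Z$ and the value of $G$. Since $Y$ is independent of $Z$,

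$$\mathbb E(\|\xi\|^2\mid G,Y)=\frac{\|Y_\perp\|^2\operatorname{tr}G}{p-m}.$$

Moreover, $\mathbb E\|Y_\perp\|^2\le nM^2+p$, $\|B\|\le1$ and $\|BK\|^2\le\|BKB^\top\|\,\|K\|$. By (9),

$$\|B\xi\|+\|BK\xi\|=O_P\{(M+\sqrt\gamma)/\sqrt\ell\}.$$

The first coordinate of $y$ is normal with variance at least $\ell$. Hence $\mathbb P(\|y\|\le\varepsilon\sqrt\ell)\le\varepsilon$, whatever the mean. Also $\|y\|=O_P(1+\omega)\|Gy\|$ by (9). Combining these bounds,

$$\|U^\top d\|+\|U^\top\tilde Y-Gy\|=O_P(\zeta)\|Gy\|,\qquad \zeta=(M+\sqrt\gamma)\Big(\frac1\ell+\frac1\gamma\Big).$$

Our hypotheses give $\zeta\to0$. By (2) and (3),

$$L(\hat{\mathcal U})-L(\hat{\mathcal U}^{MG})=\|g\|^2\{1-O_P(\zeta^2)\},$$

where $g\ne0$ with probability tending to one. The sequence of distributions was arbitrary, so (ii) follows.

**(iii) implies (i).** Suppose that (iii) holds, but that $1+M\ge c\min(\ell,\gamma)$ along a subsequence, for some $c>0$. We derive a contradiction in four steps.

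*Step 1: a prior.* Set every $\ell_i=\ell$. Draw $P$ uniformly among the projections of rank $m$, and independently draw $\mu\sim N(0,M^2I/(2p))$. Then $\|\mu\|\le M$ with probability tending to one. Writing $Q=P_{\hat{\mathcal T}}$, we have under the joint law

$$\mathbb P\{\operatorname{tr}(QP)>\operatorname{tr}(\hat PP)\}\to1.\tag{10}$$

Given $(Z,P)$, the vector $Y$ has the law

$$\mathcal N_P=N\big(0,(1+s)(I+\ell'P)\big),\qquad s=\frac{M^2}{2\gamma},\qquad\ell'=\frac{\ell}{1+s}.$$

*Step 2: the angles of PCA.* After passing to a further subsequence, one of three cases holds.

(a) *$\ell$ is bounded.* Then $\ell'=O(1)$ and $\gamma\to0$. The singular value bound gives $\|ZZ^\top/(n-1)-\Sigma\|=O_P(\sqrt\gamma)$. By the Davis–Kahan inequality (Yu et al., 2015, Theorem 2),

$$\sin\theta_m\le2\sqrt m\,\|ZZ^\top/(n-1)-\Sigma\|/\ell=o_P(1).$$

(b) *$\ell\to\infty$ and $\omega\to\infty$.* Here $1+M\ge c\gamma$ eventually, so either $\gamma\le2/c$ or $s\ge c^2\gamma/8$. In both events $\gamma=O(1+s)$, and thus $\ell'=O(\omega)$. The eigenvalue equation gives $\hat U_\perp\hat\Lambda=EF^\top B+EE^\top\hat U_\perp$, whence

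$$(\hat\lambda_m-\|E\|^2)\|\hat U_\perp\|\le\|EF^\top\|.$$

We have $\hat\lambda_m\ge f\asymp_Pn\ell$ and $\|E\|^2=O_P(n+p)=o_P(n\ell)$. The sum of the squared entries of $EF^\top$ has expectation at most $mnp(1+\ell)$. Therefore $\sin^2\theta_m=\|\hat U_\perp\|^2=O_P(1/\omega)$.

(c) *$\ell\to\infty$ and $\omega$ is bounded.* Then $\gamma\to\infty$ and $\ell=O(M)$, so $\ell'\le2\gamma\ell/M^2=O(1/\omega)$. Since $BKB^\top\preceq\|K\|BB^\top$, (9) gives $\cos^2\theta_k\asymp_P\omega$ for every $k$.

In all three cases,

$$\ell'\sum_{k=1}^m\sin^2\theta_k\cos^2\theta_k=O_P(1).\tag{11}$$

*Step 3: reflecting the truth.* Let $T=2\hat P-I$ and $P^*=TPT$. Given $Z$, the density of $P$ with respect to the uniform law is proportional to

$$\exp\Big\{\frac{\ell}{2(1+\ell)}\operatorname{tr}(PZZ^\top)\Big\}.$$

The orthogonal matrix $T$ is a function of $Z$ and commutes with $ZZ^\top$. Hence $(Z,P^*)$ and $(Z,P)$ have the same law.

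Let $\mathcal B(Z,P)$ be the set of values of $Y$ for which $\operatorname{tr}\{Q(Z,Y)P\}\le\operatorname{tr}(\hat PP)$. Define

$$q^*=\mathcal N_{P^*}\{\mathcal B(Z,P^*)\},\qquad q=\mathcal N_P\{\mathcal B(Z,P^*)\}.$$

By (10) and the equality in law, $q^*\xrightarrow{P}0$. The eigenvalues of $U^\top TU$ are $\cos2\theta_k$, so the Kullback–Leibler divergence between the two Gaussian laws is

$$\operatorname{KL}(\mathcal N_P\,\|\,\mathcal N_{P^*})=\frac{\ell'^2\{m-\operatorname{tr}(PP^*)\}}{2(1+\ell')}=\frac{\ell'^2}{2(1+\ell')}\sum_{k=1}^m\sin^22\theta_k.$$

This is $O_P(1)$ by (11). The data-processing inequality gives

$$q\log(1/q^*)\le\operatorname{KL}(\mathcal N_P\,\|\,\mathcal N_{P^*})+\log2.$$

Thus $q\xrightarrow{P}0$, and so $\mathbb Eq\to0$. Since $\operatorname{tr}(\hat PP^*)=\operatorname{tr}(\hat PP)$, with probability tending to one we have both

$$\operatorname{tr}(QP)>\operatorname{tr}(\hat PP)\qquad\text{and}\qquad\operatorname{tr}(QP^*)>\operatorname{tr}(\hat PP).\tag{12}$$

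*Step 4: no estimator wins on both sides.* We have $(P+P^*)/2=\hat PP\hat P+(I-\hat P)P(I-\hat P)$. Averaging the inequalities in (12) therefore gives

$$\operatorname{tr}(Q_1P)>\operatorname{tr}(Q_2P),\qquad Q_1=(I-\hat P)Q(I-\hat P),\quad Q_2=\hat P(I-Q)\hat P.$$

Both $Q_1$ and $Q_2$ are positive semidefinite with trace $a=m-\operatorname{tr}(\hat PQ)$. Let $\mathcal R$ be the range of $Q_1$. It is determined by the data, is orthogonal to $\hat{\mathcal U}$, and has dimension at most $m$. Since $\operatorname{tr}(Q_1P)\le a\|P_{\mathcal R}U\|^2$ and $\operatorname{tr}(Q_2P)\ge a\cos^2\theta_m$,

$$\mathbb P\{\|P_{\mathcal R}U\|>\cos\theta_m\}\to1.\tag{13}$$

In cases (a) and (b), $\|P_{\mathcal R}U\|\le\sin\theta_m=o_P(1)$, which contradicts (13).

In case (c), let $\mathcal X=\mathcal Z+\operatorname{span}(Y)$. Then

$$\|P_{\mathcal R}U\|\le\|(P_{\mathcal Z}-\hat P)U\|+\|(P_{\mathcal X}-P_{\mathcal Z})U\|+\|P_{\mathcal R}(I-P_{\mathcal X})U\|.$$

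The square of the first term is $O_P(\gamma^{-1/2})$ by (9).

The second term is $\|U^\top Y'\|/\|Y'\|$, where $Y'=(I-P_{\mathcal Z})Y/\sqrt{1+s}$. Given $(Z,P)$, the vector $Y'$ is centered Gaussian with covariance between $I-P_{\mathcal Z}$ and $(1+\ell')I$. Thus $\|U^\top Y'\|^2=O_P(1+\ell')$, while $\|Y'\|^2$ stochastically dominates $\chi^2_{p-n+1}$. The square of this term is therefore $O_P\{(1+\ell')/p\}$.

For the third term, note that the law of $P$ given the data is invariant under orthogonal maps fixing $\mathcal X$ pointwise. Hence

$$\mathbb E\{(I-P_{\mathcal X})P(I-P_{\mathcal X})\mid Z,Y\}\preceq\frac{m}{p-n}I,$$

and the expected square of the third term is at most $m^2/(p-n)$.

Since $1+\ell'=O(1/\omega)$ and $p\omega^2=n\ell^2/\gamma$, we conclude that

$$\frac{\|P_{\mathcal R}U\|^2}{\omega}=O_P\Big(\frac{\sqrt\gamma}{\ell}+\frac{\gamma}{n\ell^2}\Big)=o_P(1).$$

But $\cos^2\theta_m\asymp_P\omega$, so (13) fails here as well. ∎

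Three special cases show the scope of Theorem 6.

1. For fixed $n$ and $\ell\asymp p^\alpha$ with $\alpha>1/2$, the threshold is $M=o(p^{\min(\alpha,1)})$. In particular, when $r=0$, the condition $\|\mu\|=o(p)$ in Theorem 5(ii) cannot be relaxed to $\|\mu\|\le\varepsilon p$, for any $\varepsilon>0$ or any estimator.
2. For $\ell\asymp p$ and $M\asymp\sqrt p$, the scale of a mean with bounded coordinates, the threshold is $n=o(\sqrt p)$.
3. Even when the mean is known to be zero, centered PCA can be beaten in this sense if and only if $p/n\to\infty$.

## 4 A numerical illustration

To indicate the size of the gain, we evaluate (8) in the single-spike design of Yoon and Jung (2024), where $n=40$, $\sigma_1^2=1$ and $\tau^2=40$. We replace $\Omega$ and $h^2$ by their expectations, $39$ and $b^2+1/40$. The entries of Table 1 are values of the limiting formula, not simulation results.

| | PCA | MG, $b^2=0$ | MG, $b^2=1$ | MG, $b^2=4$ |
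|---|---|---|---|---|
| $\kappa^2=0$ | 0.792 | 0.785 | 0.615 | 0.421 |
| $\kappa^2=1$ | 0.792 | 0.789 | 0.687 | 0.525 |
| $\kappa^2=4$ | 0.792 | 0.790 | 0.744 | 0.643 |

*Table 1: Limiting angle to the true PC direction, in radians.*

When $\mu\perp\mathcal U$, the gain is worth at most one observation. When $\mu$ has a component in $\mathcal U$, it can be far larger. The estimator need not be told which case holds.

## 5 Discussion

Like the James–Stein estimator of a mean, the MG estimator depends on a choice of origin, and it must be computed from the uncentered data. Theorem 6 determines how far that origin may lie from $\mu$. Its converse is uniform over the orientation of $\mathcal U$, so it does not conflict with gains from sparsity or from informative external references.

The threshold concerns the probability of being closer to the truth. The gain itself can be small near the threshold, and we make no claim that the same threshold governs expected loss. We have also not treated spikes with $\ell=O(\sqrt{p/n})$. Finally, for growing $n$ and $m>1$, our guarantee concerns the sum of squared sines rather than each angle separately.

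## Supporting Information

### Appendix S1: Proof of Lemma 3

Put $\tilde R=(I-P_{\mathcal T})R$. Substituting $R=UU^\top R+R_\perp$ gives

$$U^\top\tilde R=\Gamma^{-1}C+o_P(1),\qquad\tilde R^\top\tilde R=N+o_P(1),\qquad N=C^\top\Gamma^{-1}C+I-C^\top C.$$

Since $\Gamma\succeq I$ and $\|C\|<1$, we have $N\succeq\|\Gamma\|^{-1}I$. This proves the first assertion. It also gives

$$\begin{aligned}G(\mathcal T+\operatorname{span}R)&=G(\mathcal T)-U^\top\tilde R(\tilde R^\top\tilde R)^{-1}\tilde R^\top U\\&=\Gamma^{-1}-\Gamma^{-1}CN^{-1}C^\top\Gamma^{-1}+o_P(1).\end{aligned}$$

The Woodbury identity turns the last line into the stated expression. ∎

### Appendix S2: Proof of Lemma 4

Write $\phi_j=\phi_j(G)$ and $\phi_{m+1}=-\infty$, and let $g_j$ be the coordinates of $g$ in an orthonormal eigenbasis of $G$. Since every $g_j$ is nonzero, the equation

$$\sum_{j=1}^m\frac{g_j^2}{\phi_j-x}=1$$

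has exactly one root in each interval $(\phi_{k+1},\phi_k)$. By the matrix determinant lemma, that root is $x=\phi_k(G-gg^\top)$.

If $\phi_k-x\ge\Delta/2$, the claim holds. Otherwise $x-\phi_j\ge\Delta/2$ for all $j>k$. The terms with $j<k$ are positive, so

$$\frac{g_k^2}{\phi_k-x}\le1+\frac{2\|g\|^2}{\Delta}\le\frac3\Delta.$$

Hence $\phi_k-x\ge\Delta g_k^2/3\ge\alpha^2\Delta\|g\|^2/3$. ∎
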